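# THE HARDNESS OF METRIC LABELING ON ALMOST ALL EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric labeling, the vertices of a graph receive labels from a metric space. The *length* of an edge is the distance between the labels of its endpoints. Chuzhoy and Naor proved that instances of size $N$ are hard to approximate within $(\log N)^{\alpha}$ for every $\alpha<1/2$, unless NP has quasi-polynomial time algorithms. They use a multi-prover protocol whose queries consist of $m$ clauses or variables, and they force a constant fraction of the edges to have length $\Omega(\sqrt m)$.

We show that the best exponent for protocols of this kind is exactly $3/4$. We construct a protocol that forces almost all edges to have length $m^{3/4-o(1)}$. We also prove that every such protocol, on every graph, admits a labeling in which almost all edges have length at most $m^{3/4+o(1)}$.

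Under the same complexity assumption, our construction shows that metric labeling is hard to approximate within $(\log N)^{\alpha}$ for every $\alpha<3/4$. This holds even if the algorithm may discard almost all edges.

**Key words.** metric labeling, hardness of approximation, multi-prover protocols, parallel repetition

**AMS subject classifications.** 68Q17, 68W25, 90C27

## 1. Introduction.

The metric labeling problem of Kleinberg and Tardos [12] models classification with pairwise relations. We use its *restricted* form. We are given a multigraph $G=(V,E)$ with unit weights, a metric space $(L,d)$ of labels, and a list $L(v)\subseteq L$ for each vertex. A labeling chooses $f(v)\in L(v)$ for all $v$. The length of an edge $uv$ is $d(f(u),f(v))$, and the goal is to minimize the total length. We write $N=|V|+|E|+|L|$.

The problem has an $O(\log|L|)$-approximation [12, 7]. Chuzhoy and Naor [3] ruled out the ratio $(\log N)^\alpha$ for all $\alpha<1/2$, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This is the best published bound in terms of $N$ that we know of. For a constant number of labels, the integrality gap of [10] yields $\Omega(\log|L|)$-hardness under the Unique Games Conjecture [13], a proof of which was recently announced [15]. Chen and Zhu [2] obtain nearly tight hardness for 0-extension by the same route. These reductions fix the label set, and as stated they give no power of $\log N$.

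The reduction of [3] turns a proof system into a metric. Vertices are queries, labels are answers, and consistent answers are adjacent in a *label graph*. Chuzhoy and Naor observe that parallel repetition alone gets stuck at a factor of 3, because answers that disagree in many coordinates are still joined by a path of length 3. Their remedy is a $k$-prover protocol whose queries have $m=\binom k2$ coordinates. Their proof shows that a constant fraction of the edges then have length $\Omega(k)$. An $n$-variable formula gives an instance of size $n^{O(m)}$, which is the source of the exponent $1/2$.

This raises the question of how much distance $m$ coordinates can force.

*Our Results.* We answer this question up to logarithmic factors, for the class of protocols defined in Section 2. The class contains the protocols of [3]. It places no restriction on the number of provers, on the graph, or on the correlations between queries.

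1. With $m=O(D^{4/3}\log(2D/\delta))$ coordinates, one can force all but a $\delta$ fraction of the edges to have length greater than $D$ for No-instances. For Yes-instances, all edges can have length at most 1 (Theorem 4.4).
2. Every protocol with $m$ coordinates, for every formula, has a labeling in which 99% of the edges have length $O(m^{3/4}\log^5 (2m))$ (Theorem 5.4).
3. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, metric labeling has no $(\log N)^\alpha$-approximation for any $\alpha<3/4$. Indeed, it is hard to distinguish instances in which all edges can have length at most 1 from instances in which only an $o(1)$ fraction can have length at most $(\log N)^\alpha$ (Theorem 4.6).

The second result concerns the length of a typical edge, within this class of reductions. It does not bound the total length, which a few long edges may dominate. For arbitrary instances, the $O(\log|L|)$-approximation and Markov's inequality show that the exponent in the third result cannot exceed 1. We do not close this remaining gap.

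Several of our tools come from earlier work. Dinitz, Kortsarz and Raz [4] subsample a repeated game to obtain large girth in the constraint graph. We use subsampling to obtain large distances in the label graph. Lemma 4.1 is a concentration bound in the spirit of Rao [16], proved by the method of Dinur and Steurer [5]. Sparsification with bounded independence appears in [6]. Section 5 borrows the idea of synchronizing errors across coordinates from Raz [17] and Kindler et al. [11], and uses a simple form of reverse hypercontractivity [14].

*Organization.* Section 2 defines protocols. Section 3 studies a game with one coordinate and explains the exponent $3/4$. Section 4 proves the hardness result, and Section 5 proves the matching limit.

## 2. Preliminaries.

In a 3SAT(5) formula $\varphi$ on $n$ variables, each clause has three distinct variables, and each variable lies in five clauses. An *occurrence* is a pair $(C,x)$, where $x$ is a variable of the clause $C$. We call $\varphi$ a *Yes-instance* if it is satisfiable, and a *No-instance* if every assignment falsifies at least an $\epsilon$ fraction of the clauses.

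THEOREM 2.1 ([1, 8]). *For some constant $\epsilon\in(0,1)$, distinguishing Yes-instances from No-instances is NP-hard.*

We fix this $\epsilon$. An *item* is a clause or a variable. Each item contains itself, and a clause also contains its variables. An *answer* to a variable is a truth value. An answer to a clause is one of its seven satisfying assignments. In a No-instance, any choice of answers to all items is inconsistent on at least an $\epsilon/3$ fraction of the occurrences.

DEFINITION 2.2. *A* protocol with $m$ coordinates *is a finite multigraph $G=(V,E)$, together with an $m$-tuple of items $q(v)$ for each vertex and $q(e)$ for each edge. For $e=uv$, the item $q_i(e)$ must be contained in both $q_i(u)$ and $q_i(v)$.*

*The list $L(v)$ consists of all labels $(v,a_1,\dots,a_m)$ in which each $a_i$ is an answer to $q_i(v)$. Answers in different coordinates are unrelated. The* label graph *joins $(u,a)$ to $(v,b)$ if there is an edge $e=uv$ such that $a_i$ and $b_i$ agree on $q_i(e)$ for all $i$. The distance $d$ is the shortest path distance in the label graph.*

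This $d$ is the largest distance function that keeps consistent answers within distance 1. In a Yes-instance, answering according to a satisfying assignment gives every edge length at most 1.

Up to scaling, the main instance of [3] has this form. Each of its constraint vertices carries $\binom k2$ clauses, and each edge carries the query of one prover.

We use natural logarithms in the relative entropy $\mathrm{KL}$. Pinsker's inequality states that $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$. We also need two known results.

LEMMA 2.3 (correlated sampling [12, 9]). *Given finitely many distributions $P_v$ on a finite set, there are jointly distributed samples $\omega_v\sim P_v$ with $\Pr[\omega_u\ne\omega_v]\le\|P_u-P_v\|_1$ for all $u,v$.*

THEOREM 2.4 (matrix Bernstein inequality [18]). *Let $X_j$ be independent mean-zero real $h\times h$ matrices of operator norm at most $R$. Suppose that $\sum\mathbb E X_jX_j^T$ and $\sum\mathbb E X_j^TX_j$ have norm at most $\sigma^2$. Then*
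$$\Pr\Big[\big\|\textstyle\sum X_j\big\|\ge t\Big]\le 2h\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

## 3. A Slow Game with One Coordinate.

We slow down the clause–variable game by replacing each occurrence with a path. Fix an integer $c\ge2$. A *state* is a pair $(o,j)$, where $o=(C,x)$ is an occurrence and $j\in\{1,\dots,c\}$ is a *position*. The item of this state is $C$, and $x$ is its *distinguished variable*. Let $S$ be the set of all $5nc$ states.

The states are grouped into *gates*. Each gate has an item, which will define the label graph. It also has a *tested item*, which is used only in the analysis.

| Gate | States | Item | Tested item |
|---|---|---|---|
| clause gate of $C$ | $(o,1)$ for the three occurrences $o$ in $C$ | $C$ | $C$ |
| inner gate of $o=(C,x)$ and $j<c$ | $(o,j)$ and $(o,j+1)$ | $C$ | $x$ |
| variable gate of $x$ | $(o,c)$ for the five occurrences $o$ of $x$ | $x$ | $x$ |

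Every state lies in exactly two gates. A *move* is a triple $(p,g,p')$, where $g$ is a gate and $p,p'\in g$. To move randomly from $p$, choose one of its two gates uniformly, and then a uniform $p'\in g$. This Markov chain is symmetric. A *random move* starts at a uniform state. Given its gate $g$, its two states are independent and uniform in $g$.

Answers to $p$ and $p'$ *violate* the move if they disagree on the tested item of $g$. Put
$$\gamma=\frac{\epsilon}{12c}.$$

LEMMA 3.1. *In a No-instance, any assignment of answers to the states violates a random move with probability at least $\gamma$.*

*Proof.* Give each clause the answer of a uniform state in its gate. Give each variable its value in the answer of a uniform state in its gate. For a uniform occurrence $o=(C,x)$, these two answers are inconsistent with probability at least $\epsilon/3$.

Consider the chain of moves from the state chosen for $C$, through $(o,1),\dots,(o,c)$, to the state chosen for $x$. When the two answers are inconsistent, some move of this chain is violated.

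A given move through a clause or variable gate $g$ appears in the chain with probability $1/(5n|g|)$. A given move through an inner gate appears with probability at most $1/(5n)$. As a random move, each has probability $1/(10nc|g|)$. The ratio is at most $4c$, and the lemma follows. □

Violations are rare, but undoing one takes a long trip.

LEMMA 3.2. *Consider a sequence of moves through states $p_0,\dots,p_t$, with answers $a_0,\dots,a_t$. Suppose that consecutive answers agree on the item of the gate between them. If $a_0$ and $a_t$ violate a move $(p_0,g,p_t)$, then the sequence visits both position $1$ and position $c$.*

*Proof.* If the sequence avoids position $c$, it uses no variable gate. The clause and its answer then never change, so there is no violation.

If it avoids position 1, it uses no clause gate, and $g$ is not a clause gate either. The distinguished variable and its value then never change, and this variable is all that $g$ tests. □

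We now describe the plan informally. Play about $c^2$ copies of the game in parallel. This many copies force almost every parallel move to have about $c$ violations. A random walk of $D$ steps crosses all positions of one copy with probability about $e^{-c^2/D}$. It does so in $c$ copies with probability about $e^{-c^3/D}$.

If we keep only a few random moves at each vertex, there are only about $e^{D}$ walks of length $D$. When $c^3\gg D^2$, none of them undoes all the violations. Thus $m\approx c^2\approx D^{4/3}$ coordinates should suffice.

## 4. The Hardness Result.

**4.1. Repeating the Game.** A random move in $S^m$ consists of $m$ independent random moves. A *labeling of $S^m$* gives each tuple of states a tuple of answers. Let $\beta=\gamma/4$. The *score* of a move with $z$ violated coordinates is $(1-\beta)^z$.

For a gate $g$ and an answer $a$ to one of its states, define a nonnegative vector $\chi(g,a)\in\mathbb R^8$ as follows. Number the answers to the tested item of $g$, starting from 1. Entry 0 of $\chi(g,a)$ is $\sqrt{1-\beta}$, the entry of the answer induced by $a$ is $\sqrt\beta$, and the other entries are zero. The score in one coordinate is then $\langle\chi(g,a),\chi(g,b)\rangle$.

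LEMMA 4.1. *In a No-instance, under any labeling of $S^m$, a random move has expected score at most $(1-\gamma^2/8)^m$.*

*Proof.* Let $W_m$ be the largest expected score, with $W_0=1$. We show that $W_m\le(1-\gamma^2/8)W_{m-1}$.

Let $f$ attain $W_m$. Let $\omega=(g_2,\dots,g_m,y_2,\dots,y_m)$ range over tuples of gates and indices $y_i\in\{0,\dots,7\}$. For a state $p$ and an answer $a$, put
$$F_\omega(p,a)=\sqrt{\frac{\Pr[g_2,\dots,g_m]}{W_{m-1}}}\;\mathbb E\Big[\mathbf 1\{f_1(u)=a\}\prod_{i\ge2}\chi(g_i,f_i(u))_{y_i}\Big].$$
Here $u=(p,p_2,\dots,p_m)$, with independent uniform $p_i\in g_i$. The two ends of a move are independent given its gates, so
$$\frac{W_m}{W_{m-1}}=\mathbb E_{(p,g,p')}\sum_{\omega,a,b}F_\omega(p,a)F_\omega(p',b)\,\langle\chi(g,a),\chi(g,b)\rangle.\tag{4.1}$$

Let $s_p(\omega)=\sum_aF_\omega(p,a)$. Then $W_{m-1}\|s_p\|_2^2$ is the expected score of the labeling of $S^{m-1}$ obtained by fixing the first state to $p$. Hence $\|s_p\|_2\le1$.

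Pad $F$ with one new index $\omega$ for each $p$, so that $\|s_p\|_2=1$ for all $p$. This does not decrease the right side of (4.1). That side now equals $1-\Phi-\beta\Psi$, where
$$\Phi=\tfrac12\mathbb E\|s_p-s_{p'}\|_2^2,\qquad \Psi=\mathbb E\sum_\omega\ \sum_{a,b\text{ violating}}F_\omega(p,a)F_\omega(p',b).$$

Use Lemma 2.3 to sample $\omega_p$ from the distribution $s_p^2$, for each $p$. Then, independently for each $p$, choose an answer with probability proportional to $F_{\omega_p}(p,\cdot)$. By the Cauchy–Schwarz inequality,
$$\Pr[\omega_p\ne\omega_{p'}]\le\sum_\omega|s_p(\omega)^2-s_{p'}(\omega)^2|\le2\|s_p-s_{p'}\|_2.$$
Also,
$$\Pr[\omega_p=\omega_{p'}=\omega]\le\min\{s_p(\omega),s_{p'}(\omega)\}^2\le s_p(\omega)s_{p'}(\omega).$$
A move with $p=p'$ is never violated. Lemma 3.1 therefore gives
$$\gamma\le\sqrt{8\Phi}+\Psi\le\frac\gamma2+\frac{4\Phi}\gamma+\Psi.$$
Thus $\Phi+\beta\Psi\ge\gamma^2/8$. □

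**4.2. The Graph and the Labels.** Fix an integer $D\ge1$ and $\delta\in(0,1)$. Let $\kappa$ be a large constant, and let $\kappa'$ be a constant that is large in terms of $\kappa$. Set $c=\lceil\kappa'D^{2/3}\rceil$. Let $m$ be the least integer for which
$$\lambda:=\gamma^2m/16\ \ge\ \ln(8c/\delta).$$
Then $m=O(D^{4/3}\log(2D/\delta))$. Moreover, $m=O(c^2\lambda)\le e^{O(\lambda)}$, with constants that do not depend on $\kappa$ or $\kappa'$. Put
$$r=\lceil\gamma m/8\rceil,\qquad\Delta=\lceil e^{\kappa\lambda}\rceil.$$

The vertex set is $V=S^m$, and each vertex carries the items of its states. Each vertex $u$ independently draws $\Delta$ random moves starting at $u$. Each draw becomes an edge, which carries the items of its gates. Loops and parallel edges are kept. The labels and distances are given by Definition 2.2. The size of the instance is $N=(nD)^{O(m)}$.

**4.3. Analysis of the Reduction.**

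**4.3.1. Yes-Instances.** As in any protocol, a satisfying assignment gives every edge length at most 1. This holds for all outcomes of the draws.

**4.3.2. No-Instances.** A subgraph of $G$ *sweeps* coordinate $i$ if, in that coordinate, it has a vertex at position 1 and a vertex at position $c$. A vertex is *bad* if it lies in a subtree of $G$ that has at most $D$ edges and sweeps at least $r$ coordinates. We need two properties.

- **(A)** Under every labeling, the average score of the edges is at most $2e^{-2\lambda}$.
- **(B)** At most a $\delta/2$ fraction of the vertices are bad.

LEMMA 4.2. *In a No-instance, (A) fails with probability at most $e^{-2}$. Property (B) fails with probability at most $1/8$, even if the draws are only $D$-wise independent.*

*Proof.* By Lemma 4.1, a fixed labeling has expected average score at most $e^{-2\lambda}$. There are $7^{m|V|}$ labelings. By Hoeffding's inequality, (A) fails with probability at most
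$$7^{m|V|}\exp(-2\Delta|V|e^{-4\lambda}).$$
For large $\kappa$ we have $\Delta\ge2me^{4\lambda}$, which makes this at most $e^{-2}$.

For (B), fix a vertex $u$ and an abstract rooted tree with $j\le D$ edges. Map the root to $u$, and map each child by an independent random move from the image of its parent.

In one coordinate, the position performs a lazy simple random walk on $\mathbb Z$, folded onto $\{1,\dots,c\}$ by reflection. To sweep the coordinate, some tree vertex must be displaced from the root by at least $(c-1)/2\ge c/4$. By Hoeffding's inequality, this has probability at most
$$\pi=2D\exp(-c^2/32D).$$
We have $D\le c^{3/2}$ and $c^2/D\ge\kappa'^{3/2}\sqrt c$. So for large $\kappa'$,
$$8e\pi/\gamma\le\exp(-c^2/64D).$$
The coordinates are independent, and $r\ge2\lambda/\gamma\ge24c\lambda$. The probability of sweeping at least $r$ coordinates is therefore at most
$$\binom mr\pi^r\le\Big(\frac{8e\pi}{\gamma}\Big)^r\le\exp\Big(-\frac{3\lambda c^3}{8D}\Big)\le\exp(-\kappa'^3\lambda D/3).\tag{4.2}$$

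Now count the copies of this tree in $G$ that are rooted at $u$. For each tree edge, there are $2\Delta$ choices of the endpoint that drew it and the index of the draw. Distinct edges use distinct draws, and the chain is symmetric. So the expected number of copies that sweep at least $r$ coordinates is at most $(2\Delta)^j$ times the bound (4.2).

There are at most $4^j$ rooted trees with $j$ edges, and $\sum_{j\le D}(8\Delta)^j\le e^{(\kappa+2)\lambda D}$. For large $\kappa'$, the vertex $u$ is thus bad with probability at most $e^{-\lambda}\le\delta/16$. Markov's inequality completes the proof. □

LEMMA 4.3. *If (A) and (B) hold, then under every labeling, at most a $\delta$ fraction of the edges have length at most $D$.*

*Proof.* An edge with fewer than $r$ violations has score at least $\exp(-2\beta\cdot\gamma m/8)=e^{-\lambda}$. By (A), such edges form at most a $2e^{-\lambda}\le\delta/2$ fraction of all edges.

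Suppose that an edge drawn by $u$ has at least $r$ violations and length at most $D$. A shortest path between its two labels projects to a walk in $G$ that starts at $u$ and has at most $D$ edges. By Lemma 3.2, this walk sweeps every violated coordinate. A spanning tree of the walk shows that $u$ is bad. By (B), bad vertices draw at most a $\delta/2$ fraction of the edges. □

We have proved the following.

THEOREM 4.4. *For every integer $D\ge1$ and every $\delta\in(0,1)$, a randomized algorithm transforms $\varphi$ into a protocol with $m=O(D^{4/3}\log(2D/\delta))$ coordinates, in time $(nD)^{O(m)}$. For a Yes-instance, some labeling gives every edge length at most 1. For a No-instance, with probability at least $1/2$, every labeling gives length at most $D$ to at most a $\delta$ fraction of the edges.*

**4.3.3. Removing the Randomness.**

LEMMA 4.5. *If $\delta\le1/\ln n$, the draws can be taken from an explicit sample space of size $N^{O(\log N)}$. For every No-instance, some point of this space satisfies (A) and (B).*

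*Proof.* For $p\in g$, we first write $\chi(g,a)=B_{p,g}\,\xi(p,a)$, where $\|B_{p,g}\|\le1$ and $\xi(p,a)\in\mathbb R^8$ does not depend on $g$.

If $p$ has position at least 2, both of its gates test the same variable. We take $\xi=\chi$ and $B_{p,g}=I$.

If $p$ has position 1, we take $\xi(p,a)=\sqrt{1-\beta}\,e_0+2\sqrt\beta\,e_a$. The map $B_{p,g}$ fixes $e_0$ and sends $e_a$ to half the basis vector of the induced answer. Its norm is at most 1, because at most four answers induce the same one.

Thus $\|\xi\|^2$ equals $1+3\beta$ at position 1, and 1 elsewhere. Take tensor products over the coordinates. A labeling then gives a vector $\xi$ of dimension $h=8^m|V|$, with
$$\|\xi\|^2/|V|=(1+3\beta/c)^m\le e^{144\lambda/\epsilon}.$$
Its average score is $\xi^TU\xi/|V|$, where each draw $(u,g,v)$ adds $B_{u,g}^TB_{v,g}/\Delta$ to block $(u,v)$ of the matrix $U$. Put $Y=U-\mathbb EU$. By Lemma 4.1, property (A) holds whenever
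$$\|Y\|\le e^{-(2+144/\epsilon)\lambda}.\tag{4.3}$$

Suppose first that the draws are independent. Each vertex makes $\Delta$ draws and is the target of $\Delta$ draws in expectation. So Theorem 2.4 applies with $R=2/\Delta$ and $\sigma^2=1/\Delta$.

Let $K=\lceil\ln 2h\rceil$. Since $\lambda\ge\ln\ln n$, we have $K\le e^{O(\lambda)}$, with a constant independent of $\kappa$ and $\kappa'$. In particular, $K\le\Delta$ for large $\kappa$. Integrating the tail bound gives
$$\big(\mathbb E\operatorname{Tr}(Y^TY)^K\big)^{1/2K}\le\big(h\,\mathbb E\|Y\|^{2K}\big)^{1/2K}=O\big(\sqrt{K/\Delta}\big).$$
The left side is unchanged if the draws are only $2K$-wise independent, and it bounds $\mathbb E\|Y\|$. So for large $\kappa$, such draws satisfy (4.3) with probability at least $1/2$. Since $K\ge m\ge D$, they also satisfy (B) with probability at least $7/8$.

Finally, each draw is a function of a uniform element of $\mathbb Z_{60}^m$. Random polynomials over fields of characteristic 2, 3 and 5 give a $2K$-wise independent sample space of size $N^{O(K)}$. □

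**4.3.4. The Hardness Factor.** Fix constants $\alpha,\zeta>0$ with $4\alpha/3+\zeta<1$. For a large constant $a$, put
$$\Lambda=(\log n)^a,\qquad D=\lceil\Lambda^\alpha\rceil,\qquad\delta=2^{-\Lambda^\zeta}.$$
For large $n$, we have $\delta\le1/\ln n$ and
$$\log N=O(\Lambda^{4\alpha/3+\zeta}\log n)\le\Lambda.$$
Replace $d$ by the finite metric $\min\{d,D+1\}$.

In quasi-polynomial time, we can list the instances given by all points of the sample space. For a Yes-instance, each of them has a labeling with all lengths at most 1. For a No-instance, at least one satisfies the conclusion of Lemma 4.3, and its optimum is at least $(1-\delta)D|E|$. This proves our main hardness result.

THEOREM 4.6. *Let $\alpha,\zeta>0$ satisfy $4\alpha/3+\zeta<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial time algorithm distinguishes the following cases of restricted metric labeling with unit weights:*

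- *some labeling gives every edge length at most 1;*
- *every labeling gives length at most $(\log N)^\alpha$ to at most a $2^{-(\log N)^\zeta}$ fraction of the edges.*

*In particular, under the same assumption, metric labeling has no $(\log N)^\alpha$-approximation for any $\alpha<3/4$.*

## 5. The Exponent 3/4 Is Optimal for Protocols.

We now show that every protocol has a labeling in which most edges are short. The main step concerns arbitrary graphs. Given many pairs of disjoint vertex sets, we separate each pair by a random cut. For a typical edge, one small tree will reach both sets of every pair whose cut contains that edge.

Let $H$ be a finite graph, and let $X_1,\dots,X_M$ be sets of its vertices, where $M\ge16$. For $\eta\in(0,1)$, put
$$\ell=\lceil2\ln(M/\eta)\rceil,\qquad\tau=8\ell M^{3/4}/\eta.$$
All implicit constants in this section are absolute.

A *tree at $v$* is a subtree $T$ of $H$ containing $v$, and $|T|$ is its number of edges. For $Z\subseteq[M]$, let $\operatorname{reach}_v(Z)$ be the least $|T|$ over trees at $v$ that meet $X_j$ for all $j\in Z$. This function may be infinite. It is monotone and subadditive in $Z$. For $k>0$, define its relaxed version
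$$\rho_{k,v}(Z)=\min_{T\text{ at }v}\Big(\frac{k|T|}\tau+\big|\{j\in Z:T\cap X_j=\emptyset\}\big|\Big).$$
The following properties are immediate.

- **(P1)** $\rho_{k,v}(Z)\le|Z|$, and an optimal tree has $|T|\le\tau\rho_{k,v}(Z)/k$.
- **(P2)** If $u$ and $v$ are adjacent, then $|\rho_{k,u}(Z)-\rho_{k,v}(Z)|\le k/\tau$.
- **(P3)** The difference $\rho_{k,v}(Z\cup\{j\})-\rho_{k,v}(Z\setminus\{j\})$ lies in $[0,1]$. It is 0 if $v\in X_j$. It is 1 if some optimal tree for $Z\cup\{j\}$ misses $X_j$.

**5.1. Two Ways to Enlarge the Sets.** A set *separates* an edge if it contains exactly one of its endpoints. Our first enlargement rarely separates a given edge at all.

LEMMA 5.1. *There are random sets $Y_j\supseteq X_j$ such that, for every edge $uv$, the following hold with probability $1-O(\eta)$. No $Y_j$ separates $uv$, and every $Z\subseteq\{j:u\in Y_j\}$ satisfies*
$$\operatorname{reach}_u(Z)=O(\ell\tau)\big(1+|Z|/\sqrt M\big).$$

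*Proof.* At a vertex $v$, run the following process, starting with $J=[M]$. In each round, draw an option with probability proportional to its weight. The option STOP has weight 1. The other options are the pairs $(k,Z)$, where $1\le k\le\sqrt M$ is an integer, $Z\subseteq J$, and $|Z|\le k$. Such a pair has weight
$$\exp\big(\ell\,(8\rho_{k,v}(Z)-|Z|-2k)\big).$$
If a pair with $|Z|\ge k/7$ is drawn, delete $Z$ from $J$ and continue. Otherwise the process ends, with final set $J(v)$. There are at most $M+1$ rounds, and the drawn values of $k$ sum to at most $8M$.

We bound the probabilities of two mishaps in a round.

The first mishap is that the drawn set contains some $j$ with $v\in X_j$. By (P3), removing such a $j$ multiplies the weight by $e^\ell$. So this mishap has probability at most $Me^{-\ell}$.

The second mishap is that the process ends while some $Z\subseteq J$, of size $k\in[1,\sqrt M]$, has $\rho_{k,v}(Z)\ge k/2$. That pair has weight at least $e^\ell$. By (P1), the options that end the process have total weight at most
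$$1+\sum_{k\ge1}(M+1)^ke^{-\ell k}\le2.$$
So this mishap has probability at most $2e^{-\ell}$.

With probability $1-O(\eta)$, no round has a mishap. In that case $J(v)$ contains every $j$ with $v\in X_j$. Moreover, for every nonempty $Z\subseteq J(v)$ of size at most $\sqrt M$, some tree at $v$ with at most $\tau/2$ edges meets more than half of the corresponding sets. Repeating this on the missed sets gives $\operatorname{reach}_v(Z)=O(\ell\tau)$. Larger sets $Z$ can be split into pieces of size $\lfloor\sqrt M\rfloor$.

Next we compare the processes at adjacent vertices $u$ and $v$. Given a common history, they have the same options. By (P2), the logarithms of the two weights of an option differ by a quantity $x$ with $|x|\le8\ell k/\tau\le1$. For STOP, $x=0$. The relative entropy of the round is therefore
$$\mathbb E x+\ln\mathbb E e^{-x}\le\mathbb E x^2,$$
where the expectations refer to the process at $u$. By the chain rule, the two complete histories have relative entropy at most
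$$(8\ell/\tau)^2\cdot\sqrt M\cdot8M=8\eta^2.$$

Couple the histories of all vertices by Lemma 2.3. By Pinsker's inequality, $J(u)\ne J(v)$ with probability at most $4\eta$. The sets $Y_j=X_j\cup\{v:j\in J(v)\}$ have the required properties. □

The second enlargement may separate an edge many times, but it allows us to reach larger random families. A *$\mu$-random* subset of $[M]$ contains each element independently with probability $\mu$.

LEMMA 5.2. *For each $\mu\in(0,1/2]$, there are functions $b_j:V(H)\to[0,1]$, with $b_j=0$ on $X_j$, such that:*

*(a) for every edge $uv$, we have $\sum_j(b_j(u)-b_j(v))^2\le\mu\sqrt M$;*

*(b) for every vertex $u$, a $\mu$-random set $R$ satisfies*
$$\operatorname{reach}_u\big(\{j\in R:b_j(u)\le1/2\}\big)=O(\ell^3\tau/\eta)$$
*with probability $1-O(\eta/\ell)$.*

*Proof.* Put $k=\mu M$. With $Z$ a $\mu$-random set, define
$$b_j(v)=\mathbb E\big[\rho_{k,v}(Z\cup\{j\})-\rho_{k,v}(Z\setminus\{j\})\big].$$
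By (P3), $b_j$ takes values in $[0,1]$ and vanishes on $X_j$.

The functions $(\mathbf 1\{j\in Z\}-\mu)/\sqrt{\mu(1-\mu)}$ are orthonormal. The coefficient of $\rho_{k,v}$ on the $j$th one is $\sqrt{\mu(1-\mu)}\,b_j(v)$. Bessel's inequality and (P2) give
$$\mu(1-\mu)\sum_j(b_j(u)-b_j(v))^2\le(\mu M/\tau)^2.$$
This implies (a), since $\tau^2\ge2M^{3/2}$.

For (b), fix an optimal tree $T(Z)$ at $u$ for every $Z$. By (P1), $\mathbb E|T(Z)|\le\tau$. Consider an index $j$ with $b_j(u)\le1/2$. Let $\mathcal E_j$ be the event that $T(Z\cup\{j\})$ meets $X_j$. It depends only on $Z\setminus\{j\}$, and by (P3) it has probability at least $1/2$.

Generate $Z$ as a noisy copy of $R$. Each index independently copies its membership from $R$ with probability $\nu=1/(8\ell)$, and is drawn afresh otherwise. Then $Z$ is $\mu$-random. Let $\mathcal B_j$ be the event that $\Pr[\mathcal E_j\mid R]<1/4$. We claim that $\Pr[\mathcal B_j]\le e^{-\ell}$.

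Conditioned on $\mathcal B_j$, the law of $R$ has relative entropy $\ln(1/\Pr[\mathcal B_j])$ with respect to the product measure. The conditional law of $Z$ has at most $\nu$ times this relative entropy. Indeed, by convexity, it has at most the average relative entropy of the restriction of $R$ to the copied indices. Expand the latter by the chain rule. Each term only grows when we condition on all earlier indices of $R$, and each index is copied with probability $\nu$.

On the other hand, conditioning on $\mathcal B_j$ lowers the probability of $\mathcal E_j$ by at least $1/4$. Pinsker's inequality gives $\nu\ln(1/\Pr[\mathcal B_j])\ge1/8$, which proves the claim.

If $j\in R$ and $\mathcal B_j$ does not occur, then given $R$, the tree $T(Z)$ meets $X_j$ with probability at least $\nu/4$. Take the union of the trees of $32\ell^2$ conditionally independent noisy copies. Except with probability $2Me^{-\ell}=O(\eta/\ell)$, it meets all the required sets. Its expected size is at most $32\ell^2\tau$, and Markov's inequality gives (b). □

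**5.2. Separating Many Pairs.** Suppose now that $X_1,\dots,X_M$ are arranged in pairs $(A_i,B_i)$, with $A_i\cap B_i=\emptyset$.

THEOREM 5.3. *There are random functions $\sigma_i:V(H)\to\{0,1\}$, with $\sigma_i=1$ on $A_i$ and $\sigma_i=0$ on $B_i$, that have the following property. For every edge $uv$, with probability $1-O(\eta)$, some tree at $u$ with $O(\ell^5M^{3/4}/\eta^2)$ edges meets both $A_i$ and $B_i$ for all $i$ with $\sigma_i(u)\ne\sigma_i(v)$.*

*Proof.* Let $s=\lceil\log_2\sqrt M\rceil$ and $\mu_t=2^{t-1-s}$. Then $\mu_1\le M^{-1/2}$ and $\mu_s=1/2$. We enlarge each $X_j$ at levels $t=0,\dots,s+1$.

- At level 0, use the set $Y_j$ of Lemma 5.1.
- At level $t$, for $1\le t\le s$, take the function $b_j^t$ of Lemma 5.2 with $\mu=\mu_t$. Use the set on which $b_j^t$ is at most a uniform random threshold in $[0,1/2]$. All thresholds are independent.
- At level $s+1$, use $X_j$ itself.

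Write $A_i^t\supseteq A_i$ and $B_i^t\supseteq B_i$ for the enlarged sets. To define $\sigma_i(v)$, take the first level $t$ with $v\notin A_i^t\cap B_i^t$. Set $\sigma_i(v)=1$ exactly when $v\in A_i^t$. This gives the required values on $A_i$ and $B_i$.

Fix an edge $uv$. Let $R_t$ be the set of indices $i$ for which $A_i^t$ or $B_i^t$ separates $uv$. If $\sigma_i(u)\ne\sigma_i(v)$, then $i$ belongs to some $R_t$. We assign $i$ to the first such level $t$. At every earlier level, $u$ lies in both enlarged sets, since otherwise $u$ and $v$ would have received the same value.

Outside the failure event of Lemma 5.1, no index is assigned to level 0. For $1\le t\le s$, the events $i\in R_t$ are independent. By Lemma 5.2(a), their probabilities $p_{t,i}$ satisfy
$$\sum_ip_{t,i}^2\le8\mu_t\sqrt M.\tag{5.1}$$
Call $i$ *light* at level $t$ if $t\ge2$ and $p_{t,i}\le\mu_{t-1}$, and *heavy* otherwise. We reach the sets of the assigned indices in three groups.

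*Heavy indices.* By (5.1), the expected number of heavy indices in $R_t$ is at most $16\sqrt M$. For $t\ge2$, this uses $p_{t,i}\le p_{t,i}^2/\mu_{t-1}$. For $t=1$, it uses the Cauchy–Schwarz inequality. So with probability $1-O(\eta)$, there are $O(\ell\sqrt M/\eta)$ heavy indices over all levels. Each assigned one has $u\in A_i^0\cap B_i^0$. By Lemma 5.1, we reach all their sets with $O(\ell^2\tau/\eta)$ edges.

*Light indices.* Fix a level $t$ with $2\le t\le s$. The family of sets $A_i$, for light $i\in R_t$, can be coupled to lie inside a $\mu_{t-1}$-random subfamily of $X_1,\dots,X_M$. If $i$ is assigned to level $t$, then $u\in A_i^{t-1}$, so the corresponding value $b_j^{t-1}(u)$ is at most $1/2$. By Lemma 5.2(b), we reach these sets with $O(\ell^3\tau/\eta)$ edges, except with probability $O(\eta/\ell)$. The same holds for the sets $B_i$.

*The last level.* If $i$ is assigned to level $s+1$, both of its sets have $b_j^s(u)\le1/2$. Since $\mu_s=1/2$, we can apply Lemma 5.2(b) to a random set and to its complement. This reaches all such sets with $O(\ell^3\tau/\eta)$ edges, except with probability $O(\eta/\ell)$.

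There are $O(\ell)$ levels. The total failure probability is $O(\eta)$, and the total number of edges is $O(\ell^4\tau/\eta)$. □

**5.3. From Cuts to Labels.** Consider any protocol $G$ with $m$ coordinates. Subdivide each edge $e$ by a new vertex. Let this vertex and both new edges carry $q(e)$. This gives a protocol $H$. In each coordinate, adjacent vertices of $H$ carry either the same item, or a clause and one of its variables.

Any values of two variables of a clause extend to an answer to that clause. In particular, every label has a consistent label across every incident edge.

Distances between labels of $G$ are at most their distances in $H$. To see this, consider two steps through a subdivision vertex. If they cross the original edge, they give one step in $G$. If they return to the same endpoint, they can be replaced by two steps through the other endpoint.

Color the variables with 11 colors, so that variables sharing a clause get different colors. This is possible because each variable shares clauses with at most ten others. For each coordinate $i$ and color $z$, define a pair of vertex sets of $H$:

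- $A_{i,z}$ consists of the vertices whose $i$th item is a variable of color $z$;
- $B_{i,z}$ consists of the vertices whose $i$th item is a variable of another color.

Apply Theorem 5.3, with $M=22m$. Fix an order on the answers to each clause, and define a labeling $f$ as follows. If $q_i(v)$ is a variable, answer TRUE. If it is a clause, and exactly one of its variables $x$ has a color $z$ with $\sigma_{i,z}(v)=1$, use the first answer that makes $x$ true. Otherwise use the first answer.

Fix an edge $uv$ of $H$. Call coordinate $i$ *quiet* if $\sigma_{i,z}(u)=\sigma_{i,z}(v)$ for all $z$. In a quiet coordinate the two answers are consistent. Equal items receive equal answers. If the items are a variable $x$ and a clause, then at both endpoints $\sigma_{i,z}$ equals 1 only for the color of $x$, so both answers make $x$ true.

Suppose that the tree $T$ of Theorem 5.3 exists. Walk around $T$, starting and ending at $u$, and then cross to $v$. We lift this walk to a walk from $f(u)$ to $f(v)$ in the label graph, one coordinate at a time.

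*The items along the walk include two distinct variables.* The walk then has a segment with items $x,C,\dots,C,x'$, where $x\ne x'$. Extend the initial answer forward to the start of this segment. Extend the final answer backward to its end. Inside the segment, use an answer to $C$ that agrees with the values obtained for $x$ and $x'$.

*The items include at most one variable.* The coordinate is then quiet, by the choice of $T$. Either all items are the same clause, or they are one variable $x$ and clauses containing it. Fix one answer for each item, using the given answers for the items of $u$ and $v$. If there is a variable $x$, choose the remaining answers to give it the same value.

So the edge $uv$ has length at most $2|T|+1$. Each edge of $G$ consists of two edges of $H$. With probability $1-O(\eta)$, it therefore has length $O(\ell^5M^{3/4}/\eta^2)$. Averaging over the edges and rescaling $\eta$ gives our final result.

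THEOREM 5.4. *For every 3SAT(5) formula, every protocol with $m$ coordinates in the sense of Definition 2.2, and every $\eta\in(0,1)$, there is a labeling in which all but an $\eta$ fraction of the edges have length*
$$O\big(\eta^{-2}\,m^{3/4}\log^5(2m/\eta)\big).$$

Theorems 4.4 and 5.4 together show that, for any No-instance and any fixed fraction strictly between 0 and 1, the largest length that a protocol with $m$ coordinates can force on that fraction of its edges is $m^{3/4\pm o(1)}$.
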